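\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bo}{\bar\omega}

\begin{document}
\title{Matching Upper And Lower Error Bounds For Tracking By Constant Stepsize Stochastic Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the worst case tracking error of constant stepsize stochastic approximation under the exponential stability hypothesis of Kumar, Borkar and Shetty, up to factors that depend only on the overshoot constant $C>1$ in that hypothesis. The result holds for all time, is free of the dimension, and covers every moment of the error, every integrable noise tail and every concave modulus of continuity of the Jacobian. The error has the order of the error of a scalar linear filter plus one explicit term, which measures how much noise a non-linearity can convert into drift. For smooth dynamics and Gaussian noise, its dependence on the stepsize $a$ passes through three regimes, of orders $a^{1/2}$, $a^{2/3}$ and again $a^{1/2}$. The upper bound extends to randomly moving targets.
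\end{abstract}

\section{Introduction}

\subsection{Background}

The stochastic approximation scheme of Robbins and Monro \cite{RM} locates a zero of a function from noisy evaluations. If the function depends on a moving signal $y_n$, the stepsize has to stay away from zero, and one is led to the iteration
\begin{equation}\label{alg}
x_{n+1}=x_n+a\big[h(x_n,y_n)+M_{n+1}+\varepsilon_{n+1}\big],\qquad n\ge0,
\end{equation}
in $\R^d$. Here $M_{n+1}$ is martingale difference noise, $\varepsilon_{n+1}$ is an error of size at most $\varepsilon^*$, and the aim is to follow the zero $\lambda(y_n)$ of $h(\cdot,y_n)$.

Kumar, Borkar and Shetty \cite{KBS} analyzed (\ref{alg}) without linearity or convexity. Their stability hypothesis is that the fundamental matrices of the associated ordinary differential equation (ODE) are bounded by $Ce^{-\beta(t-s)}$. For a target of speed at most $\nu$, they bound the root mean square error by
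\begin{equation}\label{old}
Ce^{-\beta na}|x_0-\lambda(y_0)|+\frac{C(\varepsilon^*+\nu)}{\beta}+O\big(\max\{a^{1.5}d^{3.25},a^{0.5}d^{2.5}\}\big).
\end{equation}
They assume that $h$ has two bounded derivatives, that the noise has exponential tails, and that the fourth moments of the iterates are known to be bounded.

We ask what the last term of (\ref{old}) ought to be. To state a special case of the answer, let $L$ and $H$ bound the first and second derivatives of $h$ in $x$, and let $\sigma^2$ bound $\E[|M_{n+1}|^2\mid\F_n]$. For each fixed $C>1$, the worst case error after the transient is of order
\begin{equation}\label{new}
\frac{\varepsilon^*+\nu}{\beta}+\sigma\sqrt{\frac a\beta}+\frac1\beta\min\Big\{H^{1/3}(a\sigma^2)^{2/3},\ \sigma\sqrt{aL}\Big\}.
\end{equation}

\subsection{Comparison with Prior Art}

The analysis in \cite{KBS} builds on the use of Alekseev's formula \cite{Alekseev} by Thoppe and Borkar \cite{TB}; see also \cite{Zhu}. Dimension-free tracking bounds are available for strongly convex problems \cite{CDH} and, with lower bounds, for affine contractions \cite{Kho}. These models have $C=1$, and the last term of (\ref{new}) does not arise in them.

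For a fixed target, a root mean square error of order $\sqrt a$ follows from a smooth Liapunov function \cite{NM,CM}, which can be supplied by a converse theorem \cite{Vid}. Smooth contraction metrics \cite{PS} play a similar role. The constants then involve the derivatives of this auxiliary object. Heavy tails are treated in \cite{CYOB,AMZ}. We therefore claim no novelty for the order $\sqrt a$ as $a\downarrow0$ with everything else fixed. Our concern is the true size of the error at a given stepsize.

Two existing methods give explicit bounds when carried over to our setting. A second order expansion of the flow, as in the It\^o--Alekseev--Gr\"obner formula \cite{HHJM}, gives the noise term $\sigma\sqrt{a/\beta}+Ha\sigma^2/\beta^2$ (see Proposition \ref{prop}). Subtracting an averaged noise sequence, as in Bravo and Cominetti \cite{BC} and in \cite{Chandak,CYOB}, gives $\sigma\sqrt{aL}/\beta$. The noise terms of (\ref{new}) are at most a constant times the smaller of these. They are below both by a factor of order $(L/\beta)^{1/3}$ when $H^2a\sigma^2=L\beta^2$.

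That a non-linearity turns noise into bias is well known. The stationary bias is of order $a$ for smooth dynamics \cite{DDB,AG} and can be of order $\sqrt a$ for non-smooth dynamics \cite{ZHCX,ZX}. The same mechanism underlies the suboptimality of Q-learning \cite{Li}. Glasgow, Yuan and Ma \cite{GYM} give sharp finite horizon bias bounds for convex stochastic gradient descent under second and third order smoothness. These works are the closest in spirit to our lower bound. We know of no earlier two-sided estimate under the hypothesis of \cite{KBS}.

\subsection{Our contributions}

The main result is Theorem \ref{main}. Its features, and those of its companions, are the following.
\begin{enumerate}
\item The upper bound holds for all $n$ and does not involve $d$. It needs no prior bound on the iterates, no second derivatives and no exponential moments.
\item A lower bound, attained in dimension at most two, matches it for every noise tail and every concave modulus of continuity of the Jacobian.
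\item The constants are the same for all moments $p\ge1$. As a consequence, the confidence level in a high probability bound does not multiply the non-linear term.
\item Theorem \ref{random} treats random targets, an extension proposed in \cite{KBS}. It assumes stability only for each frozen value of $y$, so no slow variation criterion such as that of \cite{Solo} has to be checked.
\end{enumerate}
The results have two limitations.
\begin{enumerate}
\item We do not find the optimal dependence on $C$. The upper bound carries $C^3$ and the lower bound carries $\min\{1,\sqrt{C^2-1}\}$.
\item The lower bound concerns the scheme (\ref{alg}), and not arbitrary estimators.
\end{enumerate}

\subsection{Organization}

Section 2 gives the hypotheses and decomposes the error. Section 3 contains the lemmas for the upper and lower bounds, which are assembled in Section 4. Section 5 lists open questions. The standard probabilistic inequalities we use are stated in the Appendix.

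\subsection{Symbols and Notation}

We write $|\cdot|$ for the Euclidean norm and its operator norm, and $\|X\|_p=(\E|X|^p)^{1/p}$. The letter $K$ denotes an absolute constant that may change from line to line. Other symbols are listed with the section that defines them.
\begin{align*}
w_n&=\text{tracking error (2.1)}\\
C,\beta&=\text{overshoot constant and decay rate (2.1)}\\
b&=\text{total size of the bounded perturbations (2.1)}\\
\omega,\bo&=\text{modulus of continuity of the Jacobian, and }\min\{\omega,L\}\text{ (2.1)}\\
\xi,\Lambda&=\text{dominating noise variable and its rate function (2.1)}\\
\ell_p,\cR&=\text{linear and non-linear noise terms (2.1)}\\
F_{l,k},\,q&=\text{flow from }t_k\text{ to }t_l\text{, and }e^{-a\beta}\text{ (2.2)}\\
S,m,J_n&=\text{clipping level, block length, sum of noise excesses (2.3)}
\end{align*}

\section{Preliminaries}

\subsection{The tracking problem}

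We use the clock of the algorithm, so that $t_n=na$ and $y_n=y(t_n)$. The signal $y(\cdot)$ is deterministic except in Theorem \ref{random}. The sequences $x_n,M_n,\varepsilon_n$ are adapted to a filtration $\{\F_n\}$. With $h(\lambda(y),y)=0$, put
\[
z(t)=\lambda(y(t)),\qquad w_n=x_n-z(t_n),\qquad f(t,w)=h(z(t)+w,y(t)).
\]
Then $f(t,0)=0$. Let $\phi(t,s,w)$ be the solution of $\dot w=f(t,w)$ that equals $w$ at time $s$. Our hypotheses are as follows.
\begin{itemize}
\item[(A1)] The path $z$ is $\nu$-Lipschitz, $|\varepsilon_n|\le\varepsilon^*$, and $|f(t,w)-f(s,w')|\le L|w-w'|+L_0|t-s|$. We set $b=\varepsilon^*+\nu+aL_0/2$.
\item[(A2)] Each $f(t,\cdot)$ is continuously differentiable, and $|Df(t,w)-Df(t,w')|\le\omega(|w-w'|)$ for a concave non-decreasing $\omega:[0,\infty)\to[0,\infty)$. We also allow $\omega\equiv\infty$, which means that no differentiability is assumed. We set $\bo=\min\{\omega,L\}$.
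\item[(A3)] $\E[M_{n+1}\mid\F_n]=0$, and $P(|M_{n+1}|>u\mid\F_n)\le P(|\xi|>u)$ for all $u\ge 0$, where $\xi$ is a symmetric real random variable with $0<\E|\xi|<\infty$.
\item[$(\dagger)$] $|\phi(t,s,w)-\phi(t,s,w')|\le Ce^{-\beta(t-s)}|w-w'|$ for all $t\ge s\ge0$ and all $w,w'$, where $\beta>0$.
\end{itemize}
Necessarily $C\ge1$ and $\beta\le L$. For continuously differentiable $f$, $(\dagger)$ says that the fundamental matrix $\Phi(t,s;w)=D_w\phi(t,s,w)$ has norm at most $Ce^{-\beta(t-s)}$. This is the hypothesis $(\dagger)$ of \cite{KBS}, written in coordinates that move with the target. In that paper $\dot y=\epsilon\gamma(y)$ on our clock. One can then take $\nu=K_\gamma L_\lambda\epsilon$ and $L_0=O(\epsilon)$, where $K_\gamma$ bounds $|\gamma(y(t))|$ and $L_\lambda$ is the Lipschitz constant of $\lambda$.

Except in Proposition \ref{prop}, we assume
\begin{equation}\label{step}
a\le\frac{\beta}{24C^2L^2},
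\end{equation}
so that $a\beta\le aL\le1/24$. A restriction of order $\beta/L^2$ is unavoidable. Indeed, if $f(t,w)=Aw$ with $A$ a normal $2\times2$ matrix whose eigenvalues have real part $-\beta$ and modulus $L$, then $|(I+aA)w|^2=(1-2a\beta+a^2L^2)|w|^2$.

Let $\psi(u)=\min\{|u|,1\}^2+2(|u|-1)_+$ be Huber's function, and let $\xi_0,\xi_1,\dots$ be independent copies of $\xi$. Define
\begin{equation}\label{defs}
\Lambda(S)=\frac1a\E\,\psi\Big(\frac{a\xi}{S}\Big),\qquad
\ell_p=\Big\|a\sum_{i\ge0}(1-a\beta)^i\xi_i\Big\|_p,\qquad
\cR=\inf_{S>0}S\big[\bo(S)+\Lambda(S)\big].
\end{equation}
Thus $\ell_p$ is the stationary error of a scalar linear filter. Informally, $\Lambda(S)$ is the rate at which noise produces displacements of size $S$, and $\bo(S)$ is the rate at which such displacements feel the non-linearity.

The function $\psi$ is convex. On $(0,\infty)$, $\psi(u)/u$ increases from $0$ to $2$ and $\psi(u)/u^2$ is non-increasing. Hence $\Lambda$ is continuous and decreases from $\infty$ to $0$, and
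\begin{equation}\label{mono}
S\Lambda(S)\le2\E|\xi|,\qquad S\Lambda(S)\downarrow0\ \text{ as }S\uparrow\infty,\qquad S^2\Lambda(S)\text{ is non-decreasing}.
\end{equation}

\subsection{Alekseev's formula}

Put $q=e^{-a\beta}$, $F_{l,k}=\phi(t_l,t_k,\cdot)$ and $F_k=F_{k+1,k}$. The map $F_{l,k}$ fixes $0$ and is $Cq^{l-k}$-Lipschitz. We use Alekseev's formula in its discrete form, which needs no derivatives. If $v_{i+1}=F_i(v_i)+g_{i+1}$, then telescoping gives
\begin{equation}\label{alek}
v_l-F_{l,k}(v_k)=\sum_{i=k+1}^l\big[F_{l,i}(v_i)-F_{l,i}(v_i-g_i)\big],
\end{equation}
and the right side has norm at most $C\sum_iq^{l-i}|g_i|$. In the differentiable case, with $\phi_u=\phi(u,s,w)$ and $\phi_u'=\phi(u,s,w')$, linear variation of constants gives
\begin{equation}\label{var}
\Phi(t,s;w)-\Phi(t,s;w')=\int_s^t\Phi(t,u;\phi_u)\big[Df(u,\phi_u)-Df(u,\phi'_u)\big]\Phi(u,s;w')\,du .
\end{equation}

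\subsection{Perturbation analysis}

Since $|f(t,w)|\le L|w|$, we have $|\phi(t_k+u,t_k,w)-w|\le(e^{Lu}-1)|w|$. Integrating the ODE over one step gives
\[
|F_k(w)-w-af(t_k,w)|\le a^2L_0/2+(e^{aL}-1-aL)|w|.
\]
Therefore (\ref{alg}) can be written as
\begin{equation}\label{rec0}
w_{k+1}=F_k(w_k)+aM_{k+1}+\eta_{k+1},\qquad|\eta_{k+1}|\le ab+(e^{aL}-1-aL)|w_k|.
\end{equation}

Fix a level $S>0$, to be chosen in Section 4. From here to the end of Section 3.3, the tail bound in (A3) is used only through its consequence
\begin{equation}\label{huber}
\E\big[\psi(a|M_{k+1}|/S)\mid\F_k\big]\le a\Lambda(S).
\end{equation}
Let $\pi$ be the projection onto the ball of radius $S$ about $0$, and put
\[
\zeta_{k+1}=\pi(aM_{k+1})-\E[\pi(aM_{k+1})\mid\F_k],\qquad X_{k+1}=(a|M_{k+1}|-S)_+ .
\]
This clipping is part of the proof only; the algorithm is unchanged. By (\ref{huber}), $\E[X_{k+1}\mid\F_k]\le aS\Lambda(S)/2$ and
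\begin{equation}\label{zeta}
\E[\zeta_{k+1}\mid\F_k]=0,\qquad|\zeta_{k+1}|\le2S,\qquad\E[|\zeta_{k+1}|^2\mid\F_k]\le aS^2\Lambda(S).
\end{equation}
As $M_{k+1}$ is centered, $|aM_{k+1}-\zeta_{k+1}|\le X_{k+1}+\E[X_{k+1}\mid\F_k]$. So (\ref{rec0}) becomes
\begin{equation}\label{rec}
w_{k+1}=F_k(w_k)+\zeta_{k+1}+r_{k+1},\qquad|r_{k+1}|\le ab+\tfrac12aS\Lambda(S)+X_{k+1}+a^2L^2|w_k|,
\end{equation}
with $\{r_k\}$ adapted. Finally, define
\[
J_n=\sum_{i=1}^nq^{n-i}X_i,\qquad\theta=\beta+\Lambda(S)+12C^2\bo(S),\qquad m=\max\{1,\lfloor1/(a\theta)\rfloor\}.
\]
Note that $ma\beta\le1$ and $ma\theta\ge1/2$, and that $ma\theta\le1$ if $m>1$. We shall cut time into blocks of $m$ steps and show that the clipped noise causes an error of order $S$ in each.

\section{Error bounds}

\subsection{Bound on the linearization error}

\begin{lem}\label{lin}
Let $v\in\R^d$ and $\bar v_i=F_{i,k}(v)$ for $i\ge k$. There are matrices $A_i$, measurable in $v$, such that $|A_{j-1}\cdots A_i|\le C$ for $j\ge i\ge k$ and, for all $Y,U\in\R^d$,
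\[
|F_i(Y+U)-F_i(Y)-A_iU|\le2a\bo(S)\,|U|\Big(1+\frac{|Y-\bar v_i|+|U|}{S}\Big).
\]
\end{lem}
\begin{proof}
If $\bo(S)=L$, take $A_i=I$. The claim holds because $w\mapsto F_i(w)-w$ has Lipschitz constant at most $e^{aL}-1\le2aL$.

Otherwise $\bo(S)=\omega(S)<\infty$, and we take $A_i=DF_i(\bar v_i)$. The product $A_{j-1}\cdots A_i$ equals $DF_{j,i}(\bar v_i)$, whose norm is at most $C$. Concavity and monotonicity give $\omega(r)\le\omega(S)(1+r/S)$. Using $|\Phi(t,s;\cdot)|\le e^{L(t-s)}$ in (\ref{var}),
\[
|DF_i(w)-A_i|\le ae^{aL}\omega\big(e^{aL}|w-\bar v_i|\big)\le2a\omega(S)\big(1+|w-\bar v_i|/S\big).
\]
Integrate this along the segment from $Y$ to $Y+U$.
\end{proof}

\subsection{Bound on the error over one block}

We first obtain a bound that holds with fixed probability. As in \cite{BC,Chandak}, we subtract a linearly filtered noise. Here the filter is the linearization supplied by Lemma \ref{lin}.

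\begin{lem}\label{weak}
Let $0<l-k\le m$, let $v_k$ be $\F_k$-measurable, and let $v_{i+1}=F_i(v_i)+\zeta'_{i+1}+r'_{i+1}$ for $k\le i<l$. Suppose that $\{\zeta_i'\}$ is adapted and satisfies (\ref{zeta}). Then, with $\rho=\sum_{i=k+1}^l|r_i'|$,
\[
P\big(|v_l-F_{l,k}(v_k)|>7CS+2C\rho\ \big|\ \F_k\big)\le1/4 .
\]
\end{lem}
\begin{proof}
If $m=1$, the event is empty. So assume $ma\theta\le1$. Apply Lemma \ref{lin} with $v=v_k$. The matrices $A_i$ are then $\F_k$-measurable. Let $U_k=0$ and $U_{i+1}=A_iU_i+\zeta'_{i+1}$. Orthogonality of martingale differences gives
\[
\E[|U_i|^2\mid\F_k]\le C^2maS^2\Lambda(S)\le C^2S^2,\qquad k\le i\le l.
\]
By Markov's inequality, the event
\begin{equation}\label{good}
|U_l|^2+\frac1m\sum_{i=k}^{l-1}|U_i|^2\le9C^2S^2
\end{equation}
has conditional probability at least $7/9$. On it, $|U_l|\le3CS$ and $\sum_{i=k}^{l-1}|U_i|\le3CSm$.

The sequence $Y_i=v_i-U_i$ starts at $v_k$ and satisfies
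\[
Y_{i+1}=F_i(Y_i)+\big[F_i(Y_i+U_i)-F_i(Y_i)-A_iU_i\big]+r'_{i+1}.
\]
Let $Q=\max_{k\le i\le l}|Y_i-\bar v_i|$. On the event (\ref{good}), formula (\ref{alek}) and Lemma \ref{lin} give
\begin{align*}
Q&\le C\rho+2Ca\bo(S)\sum_{i=k}^{l-1}|U_i|\Big(1+\frac{Q+|U_i|}S\Big)\\
&\le C\rho+6C^2ma\bo(S)\,(S+Q+3CS)\ \le\ C\rho+\tfrac12(Q+4CS).
\end{align*}
Hence $Q\le2C\rho+4CS$. The claim follows from $|v_l-\bar v_l|\le Q+|U_l|$.
\end{proof}

We now upgrade this to an exponential tail. The device is repeated stopping, as in the proof of the John--Nirenberg inequality \cite{JN}. Write $\rho(k,l)=\sum_{i=k+1}^l|r_i|$.

\begin{lem}\label{block}
For $0<l-k\le m$ there is an $\F_l$-measurable $N\ge1$ with $\E[2^N\mid\F_k]\le3$ and
\[
|w_l-F_{l,k}(w_k)|\le9CSN+2C\rho(k,l).
\]
\end{lem}
\begin{proof}
The process $\Psi_i=F_{l,i}(w_i)$, $k\le i\le l$, is adapted. It runs from $F_{l,k}(w_k)$ to $w_l$, and by (\ref{rec}),
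\begin{equation}\label{jump}
|\Psi_i-\Psi_{i-1}|\le C(2S+|r_i|).
\end{equation}
For $k\le j\le l$, let $\tau(j)$ be the first $i\in(j,l]$ such that $|\Psi_i-\Psi_j|>7CS+2C\rho(j,i)$. Put $\tau(j)=\infty$ if there is none.

For $j<l$, apply Lemma \ref{weak} on $[j,l]$ with
\[
v_j=w_j,\qquad\zeta_i'=\zeta_i1\{i\le\tau(j)\},\qquad r_i'=r_i1\{i\le\tau(j)\}.
\]
This is allowed because $\{i\le\tau(j)\}\in\F_{i-1}$. The sequence $v_i$ equals $w_i$ up to time $\tau(j)$ and follows the unperturbed flow afterwards, so $v_l=\Psi_{\tau(j)\wedge l}$. We conclude that $P(\tau(j)<\infty\mid\F_j)\le1/4$.

Define stopping times $T_0=k$ and $T_{j+1}=\tau(T_j)$, with $\tau(\infty)=\infty$. Let $N$ be the number of $j\ge0$ with $T_j<\infty$. Conditioning on the value of each $T_j$ in turn gives $P(N>j\mid\F_k)\le4^{-j}$. Thus $\E[2^N\mid\F_k]\le1+\sum_{j\ge0}2^j4^{-j}=3$.

The finite $T_j$ cut $[k,l]$ into $N$ intervals, the last of which may be a single point. On each such interval $[i,i']$, the definition of $\tau$ and (\ref{jump}) give $|\Psi_{i'}-\Psi_i|\le9CS+2C\rho(i,i')$. Summing over the intervals proves the lemma.
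\end{proof}

\subsection{Bound on the accumulated error}

\begin{lem}\label{acc}
For all $p\ge1$, $S>0$ and $n\ge0$,
\[
\|w_n\|_p\le Ce^{-\beta t_n/2}\|w_0\|_p+KC^2\Big[\frac b\beta+pS+\frac S\beta\big(\Lambda(S)+C^2\bo(S)\big)+\sup_k\|J_k\|_p\Big].
\]
\end{lem}
\begin{proof}
We may assume that the right side is finite. Fix $n$ and put $n_j=(n-jm)_+$. For each $j\ge0$ with $n_j>0$, let $N_j$ be given by Lemma \ref{block} on $[n_{j+1},n_j]$. Telescoping as in (\ref{alek}), one block at a time,
\begin{equation}\label{tele}
|w_n|\le Cq^n|w_0|+\sum_jCq^{jm}\big[9CSN_j+2C\rho(n_{j+1},n_j)\big].
\end{equation}
For $n_{j+1}<i\le n_j$ we have $q^{jm}\le q^{-m}q^{n-i}\le3q^{n-i}$. Also $\sum_{i\ge0}q^i\le2/(a\beta)$. Put $G_n=\sum_jq^{jm}N_j$ and $\varrho=6C^2a^2L^2$. Then (\ref{rec}) and (\ref{tele}) give
\begin{equation}\label{path}
|w_n|\le Cq^n|w_0|+9C^2SG_n+6C^2\Big[\frac{2b+S\Lambda(S)}\beta+J_n\Big]+\varrho\sum_{i<n}q^{n-1-i}|w_i|.
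\end{equation}

By Jensen's inequality, $\E[2^{cN_j}\mid\F_{n_{j+1}}]\le4^c$ for $0\le c\le1$. Conditioning block by block, starting with the latest, we get $\E\,2^{G_n}\le4^W$, where
\[
W=\frac1{1-q^m}\le\frac2{ma\beta}\le\frac{4\theta}\beta .
\]
Hence $P(G_n>2W+u)\le2^{-u}$ for $u\ge0$. A standard exponential variable has $L^p$ norm at most $p$, so $\|G_n\|_p\le8\theta/\beta+2p$.

It follows that the two middle terms of (\ref{path}) together have $L^p$ norm at most $B$, where $B$ is $KC^2$ times the bracket in the statement. Let
\[
V_n=Cq^n\|w_0\|_p+\varrho\sum_{i<n}q^{n-1-i}\|w_i\|_p .
\]
Then $\|w_n\|_p\le V_n+B$, and so $V_{n+1}\le(q+\varrho)V_n+\varrho B$. By (\ref{step}), $\varrho\le a\beta/4$. This implies $q+\varrho\le e^{-a\beta/2}$ and $1-q-\varrho\ge\varrho$. Therefore $V_n\le Ce^{-\beta t_n/2}\|w_0\|_p+B$, which proves the lemma.
\end{proof}

\subsection{Bound on $J_n$}

\begin{lem}\label{big}
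For all $p\ge1$ and $n\ge0$, we have $\|J_n\|_p\le S\Lambda(S)/\beta+4\ell_p$.
\end{lem}
\begin{proof}
Take the $\xi_i$ independent of the algorithm. The variable $J_n^p$ is non-decreasing in each $|M_i|$. By (A3), replacing $|M_n|,|M_{n-1}|,\dots$ in this order by $|\xi_0|,|\xi_1|,\dots$ can only increase its expectation. So it suffices to bound the norm of $\sum_{i<n}q^i(a|\xi_i|-S)_+$.

The mean of this sum is at most $S\Lambda(S)/\beta$. By symmetrization and the contraction principle, its centered part has $L^p$ norm at most $2\|a\sum_{i<n}q^i\xi_i\|_p$. Split the last sum into even and odd $i$. Since $q^{2j+1}\le q^{2j}\le(1-a\beta)^j$, the contraction principle bounds the norm of each half by $\ell_p$.
\end{proof}

\subsection{Bound on the clipping level}

The next two lemmas belong to the classical theory of moments of independent sums \cite{Klass,Latala}. We include short proofs. Let $\Sigma_k=a(\xi_1+\dots+\xi_k)$.

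\begin{lem}\label{anti}
For all $k\ge1$ and $S>0$,
\[
\frac2S\E|\Sigma_k|\ \ge\ \E\,\psi(\Sigma_k/S)\ \ge\ \frac19\min\{1,ka\Lambda(S)\}.
\]
\end{lem}
\begin{proof}
The first inequality holds because $\psi(u)\le2|u|$. Let $\chi(v)=\psi(\sqrt v)$, so that $\chi'(v)=\min\{1,v^{-1/2}\}$. For $0\le v\le1$ and $u\ge0$,
\begin{equation}\label{chi}
\chi(v+u)-\chi(v)\ge2\big(\sqrt{1+u}-1\big)\ge\chi(u)/\sqrt2,
\end{equation}
as one sees by comparing derivatives in $u$. Put $Z_j=\sum_{i=1}^j(a\xi_i/S)^2$. Applying (\ref{chi}) to the $j$th increment on the event $\{Z_{j-1}\le1\}$, and using independence, gives
\[
\E\chi(Z_k)\ge P(Z_k\le1)\,ka\Lambda(S)/\sqrt2 .
\]
Also $\E\chi(Z_k)\ge P(Z_k>1)$. One of these two probabilities is at least $1/2$, so $\E\chi(Z_k)\ge\frac13\min\{1,ka\Lambda(S)\}$. Finally, condition on the $|\xi_i|$ and apply the inequalities of Jensen and Khintchine. This gives $\E\psi(\Sigma_k/S)\ge\E\psi(\sqrt{Z_k/3})\ge\frac13\E\chi(Z_k)$.
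\end{proof}

\begin{lem}\label{level}
For $p\ge1$, let $S_p$ solve $\Lambda(S_p)=p\beta$. Then $pS_p\le K\ell_p$.
\end{lem}
\begin{proof}
Put $k=\lceil1/(a\beta p)\rceil$ and $j=\lceil1/(a\beta k)\rceil$. Then $j\le2p$ and $jk\le3/(a\beta)$. The first $jk$ weights $(1-a\beta)^i$ are at least $e^{-6}$, so $\ell_p\ge e^{-6}\|\Sigma_{jk}\|_p$ by the contraction principle.

Now $\Sigma_{jk}$ is a sum of $j$ independent copies of the symmetric variable $\Sigma_k$. Given their absolute values, all of them are non-negative with probability at least $2^{-j}$. Hence
\[
\|\Sigma_{jk}\|_p\ge2^{-j/p}\,j\,\E|\Sigma_k|\ge j\,\E|\Sigma_k|/4 .
\]
If $a\beta p\le1$, then $j\ge p/2$, and $\E|\Sigma_k|\ge S_p/18$ by Lemma \ref{anti}. If $a\beta p>1$, then $k=1$, and $j\,\E|\Sigma_1|\ge\E|\xi|/\beta\ge pS_p/2$ by (\ref{mono}).
\end{proof}

\subsection{Bounds from below}

Fix $a$, $C\ge1$, $L\ge\beta$, $L_0$, $\nu$, $\varepsilon^*$, $\omega$ and the law of $\xi$, subject to (\ref{step}). Call a system (\ref{alg}), in any dimension, \emph{admissible} if $w_0=0$ and (A1)--(A3) and $(\dagger)$ hold with these data. Put $c_0=\min\{1,\sqrt{C^2-1}\}$.

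\begin{lem}\label{low}
(i) Some admissible scalar system has $\liminf_n\|w_n\|_p\ge\max\{(\varepsilon^*+\nu)/\beta,\ \ell_p\}$ for all $p\ge1$.

(ii) Some admissible system with $d\le2$, smooth $h$, a static target and i.i.d.\ noise has
\[
\liminf_n\E|w_n|\ge\frac{c_0\cR}{864\,\beta}.
\]
\end{lem}
\begin{proof}
(i) Take $h(x,y)=-\beta(x-y)$, $y(t)=-\nu t$, $\varepsilon_n=\varepsilon^*$ and $M_n=\xi_n$. Then
\[
w_{n+1}=(1-a\beta)w_n+a(\varepsilon^*+\nu+\xi_{n+1}).
\]
So $w_n$ is the sum of a constant tending to $(\varepsilon^*+\nu)/\beta$ and a symmetric variable whose $L^p$ norm tends to $\ell_p$. By symmetry and the triangle inequality, the norm of such a sum is at least that of either summand.

(ii) If $\omega\equiv0$, then $\cR=0$ by (\ref{mono}). Otherwise $\bo$ is positive, bounded, continuous and non-decreasing on $(0,\infty)$. So there is an $S$ with $\Lambda(S)=\bo(S)=:2\kappa$. We have $\kappa\le L/2$ and $\cR\le4\kappa S$.

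Suppose first that $\kappa<2\beta$, and let $k=\lceil1/(2a\beta)\rceil$. The first $k$ weights $(1-a\beta)^i$ are at least $1/2$. The contraction principle and Lemma \ref{anti} give
\[
\ell_1\ge\frac12\E|\Sigma_k|\ge\frac S{36}\min\Big\{1,\frac\kappa\beta\Big\}\ge\frac{\cR}{288\beta}.
\]
So the system of (i), with $y\equiv0$ and $\varepsilon_n=0$, suffices.

Now suppose that $\kappa\ge2\beta$. Put $\mu=c_0\kappa/2$. On $\R^2$, take the target $0$, $\varepsilon_n=0$, $M_n=(\xi_n,0)$ and
\[
h(u,v)=\big(-\kappa u,\ -\beta v+g(u)\big),\qquad g(u)=\mu\big(\sqrt{S^2+u^2}-S\big).
\]
We check admissibility. Since $|g'|\le\mu$, we have $|Dh|\le\kappa+\mu\le L$. Since also $|g''|\le\mu/S$, the Jacobians at two points a distance $r>0$ apart differ by at most
\[
\min\{2\mu,\mu r/S\}\le\bo(S)\min\{1,r/S\}\le\omega(r).
\]
Solving the triangular equation of variation gives, with $\vartheta=e^{-(\kappa-\beta)(t-s)}$,
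\[
e^{\beta(t-s)}\Phi(t,s;w)=\vartheta I+(1-\vartheta)\begin{pmatrix}0&0\\c&1\end{pmatrix}
\quad\text{for some }|c|\le\frac\mu{\kappa-\beta}\le c_0 .
\]
The norm of this matrix is at most $(1+c_0^2)^{1/2}\le C$, so $(\dagger)$ holds.

The first coordinate of the iterate is $u_n=a\sum_{i<n}(1-a\kappa)^i\xi_{n-i}$. Let $n\ge k=\lceil1/(2a\kappa)\rceil$. The first $k$ weights are at least $1/2$, and $ka\Lambda(S)\ge1$. Hence
\[
\E\psi(u_n/S)\ge\E\psi\big(\Sigma_k/(2S)\big)\ge\tfrac14\E\psi(\Sigma_k/S)\ge1/36 .
\]
By (\ref{chi}), $g(u)\ge\mu S\psi(u/S)/3$. The second coordinate therefore satisfies $\E v_{n+1}\ge(1-a\beta)\E v_n+a\mu S/108$ for $n\ge k$. We obtain $\liminf_n\E v_n\ge\mu S/(108\beta)\ge c_0\cR/(864\beta)$.
\end{proof}

\section{Main result}

Recall $\ell_p$ and $\cR$ from (\ref{defs}).

\begin{thm}\label{main}
Assume (A1)--(A3), $(\dagger)$ and (\ref{step}). There is an absolute constant $K$ such that, for all $p\ge1$ and $n\ge0$,
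\begin{equation}\label{upper}
\|x_n-\lambda(y_n)\|_p\le Ce^{-\beta na/2}\|x_0-\lambda(y_0)\|_p+KC^2\Big(\frac b\beta+\ell_p+\frac{C\cR}\beta\Big).
\end{equation}
Moreover, let $\mathcal E_p$ be the supremum of $\sup_n\|w_n\|_p$ over all admissible systems. If $aL_0\le\varepsilon^*+\nu$, then
\begin{equation}\label{both}
\frac{\min\{1,\sqrt{C^2-1}\}}K\Big(\frac{\varepsilon^*+\nu}\beta+\ell_p+\frac\cR\beta\Big)\ \le\ \mathcal E_p\ \le\ KC^3\Big(\frac{\varepsilon^*+\nu}\beta+\ell_p+\frac\cR\beta\Big).
\end{equation}
The same holds with $\liminf_n$ in place of $\sup_n$.
\end{thm}
\begin{proof}
Given $S'>0$, take $S=\min\{S'/C,S_p\}$. By Lemma \ref{level}, $pS\le pS_p\le K\ell_p$. By (\ref{mono}) and the monotonicity of $\bo$,
\[
S\Lambda(S)\le CS'\Lambda(S')+\beta pS_p,\qquad C^2S\bo(S)\le CS'\bo(S').
\]
Insert these bounds and Lemma \ref{big} into Lemma \ref{acc}, and take the infimum over $S'$. This proves (\ref{upper}), and with it the right half of (\ref{both}). The left half follows from Lemma \ref{low}, since the largest of three numbers is at least their average.
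\end{proof}

The method also applies when only a moment of the noise is known. The case $p=2$, $\alpha=1$ of the next statement is (\ref{new}).

\begin{cor}\label{mom}
In Theorem \ref{main}, replace the tail bound of (A3) by $\E[|M_{n+1}|^p\mid\F_n]\le\sigma^p$, where $1<p\le2$ and $\sigma>0$. Let $\omega(r)=Hr^\alpha$ with $H>0$ and $0<\alpha\le1$, and put $s=\sigma a^{1-1/p}$. Then
\[
\|w_n\|_p\le Ce^{-\beta na/2}\|w_0\|_p+\frac{KC^3}\beta\Big[b+s\beta^{1-1/p}+\min\Big\{H^{\frac{p-1}{p+\alpha}}s^{\frac{p(1+\alpha)}{p+\alpha}},\ sL^{1-1/p}\Big\}\Big].
\]
If $aL_0\le\varepsilon^*+\nu$, the worst case of $\liminf_n\|w_n\|_p$ over this class is at least $c_0/(K\beta)$ times the bracket.
\end{cor}
\begin{proof}
Since $\psi(u)\le2|u|^p$, (\ref{huber}) holds with $\Lambda(S)=2(s/S)^p$, and hence so does Lemma \ref{acc}. The sum $\sum_iq^{n-i}\E[X_i\mid\F_{i-1}]$ is at most $S\Lambda(S)/\beta$. By the von Bahr--Esseen inequality and $X_i\le a|M_i|$, the rest of $J_n$ has $p$th absolute moment at most $2\sum_iq^{n-i}(2a\sigma)^p\le16s^p/\beta$. The upper bound follows on taking $S=\min\{S'/C,s\beta^{-1/p}\}$, once with $S'=(s^p/H)^{1/(p+\alpha)}$ and once with $S'=sL^{-1/p}$.

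For the lower bound, let $0<\kappa\le L$. Let $\xi$ take each of the values $\pm\sigma(a\kappa)^{-1/p}$ with probability $a\kappa/2$, and vanish otherwise. Then $\E|\xi|^p=\sigma^p$, and the function $\Lambda$ of (\ref{defs}) equals $\kappa$ at $S_*=s\kappa^{-1/p}$. For $\kappa=\beta$, Lemma \ref{level} gives $\ell_p\ge\ell_1\ge s\beta^{-1/p}/K$. For $\kappa=\min\{L,(Hs^\alpha)^{p/(p+\alpha)}\}$, we have $\bo(S_*)=\kappa$. As $S\bo(S)$ increases and $S\Lambda(S)$ decreases, $\cR\ge\kappa S_*$, and this is the minimum in the statement. Now apply Lemma \ref{low}.
\end{proof}

We next allow the target to move randomly, and assume stability only for frozen $y$.

\begin{thm}\label{random}
Let $\{y_n\}$ be any adapted process. Assume (A3), (\ref{step}), $|\varepsilon_n|\le\varepsilon^*$ and
\[
|h(x,y)-h(x',y')|\le L|x-x'|+L_y|y-y'|.
\]
Suppose that, for each fixed $y$, the field $h(\cdot,y)$ satisfies (A2) and its flow $\phi^y_t$ satisfies $(\dagger)$. Then (\ref{upper}) holds with $b=\varepsilon^*+L_yD_p$, where
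\[
D_p=\sup\{\|y_i-y_j\|_p:\ |t_i-t_j|\le1/\beta\}.
\]
\end{thm}
\begin{proof}
The curve $s\mapsto\phi^y_{t-s}(\phi_s^{y'}(x))$ has speed at most $Ce^{-\beta(t-s)}L_y|y-y'|$. Integrating, and then letting $t\to\infty$, gives
\begin{equation}\label{frozen}
|\phi^y_t(x)-\phi^{y'}_t(x)|\le CL_y|y-y'|\min\{t,1/\beta\},\qquad|\lambda(y)-\lambda(y')|\le CL_y|y-y'|/\beta .
\end{equation}
Put $w_i=x_i-\lambda(y_i)$. On a block $[k,l]$ from the proof of Lemma \ref{acc}, use the $\F_k$-measurable map $F=\phi_a^{y_k}$ in place of $F_i$. We have
\[
|F(x_i)-x_i-ah(x_i,y_k)|\le a^2L|h(x_i,y_k)|\le a^2L\big(L|w_i|+L_y|y_i-y_k|\big).
\]
Hence $x_{i+1}=F(x_i)+\zeta_{i+1}+r_{i+1}$, and $r_{i+1}$ obeys (\ref{rec}) with $\varepsilon^*+2L_y|y_i-y_k|$ in place of $b$. As $ma\le1/\beta$, this quantity has $L^p$ norm at most $\varepsilon^*+2L_yD_p$.

Lemmas \ref{lin}--\ref{block} remain valid for $\F_k$-measurable maps, and they do not use $F_i(0)=0$. Together with (\ref{frozen}) they give
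\[
|x_l-\phi^{y_n}_{t_l-t_k}(x_k)|\le9CSN+2C\rho(k,l)+CmaL_y|y_n-y_k|.
\]
Now telescope along the flow $\phi^{y_n}$, which fixes $\lambda(y_n)$. This step is pathwise, so it does not matter that $y_n$ lies in the future of the block. We obtain (\ref{tele}) with the additional terms
\[
C^2L_y\Big[\frac{q^n|y_n-y_0|}\beta+ma\sum_jq^{jm}|y_n-y_{n_{j+1}}|\Big].
\]
The triangle inequality gives $\|y_n-y_k\|_p\le(1+2\beta(t_n-t_k))D_p$. Since $ma\beta\le1$, the additional terms have $L^p$ norm at most $KC^2L_yD_p/\beta$. The rest of the proofs of Lemma \ref{acc} and (\ref{upper}) is unchanged.
\end{proof}

The first two terms of (\ref{old}) have better constants than their counterparts in (\ref{upper}). For completeness, we show that these constants can be kept, and the dimension still removed, under the hypotheses of \cite{KBS}. The argument is a discrete version of the expansion in \cite{HHJM}.

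\begin{prop}\label{prop}
Assume (A1), $(\dagger)$, and (A2) with $\omega(r)=Hr$. Let $\{M_n\}$ be martingale differences with $\|M_n\|_2\le\sigma_2$ and $\|M_n\|_4\le\sigma_4$, and suppose that $\sup_n\|w_n\|_2\le R$. Then, for any $a>0$,
\[
\|w_n\|_2\le Ce^{-\beta na}\|w_0\|_2+C\sigma_2\sqrt{\frac a{2\beta}+a^2}+C\Big(\frac1\beta+a\Big)\Big(b+\frac{aL^2e^{aL}R}2+\frac{aC^2H\sigma_4^2}{2\beta}\Big).
\]
In particular, the last term of (\ref{old}) can be replaced by $C\sigma_2\sqrt{a/(2\beta)}+O(a)$.
\end{prop}
\begin{proof}
Put $\Delta_i=F_{n,i}(F_{i-1}(w_{i-1})+aM_i)-F_{n,i}(F_{i-1}(w_{i-1}))$. By (\ref{alek}) and (\ref{rec0}),
\[
|w_n|\le Cq^n|w_0|+\Big|\sum_{i=1}^n\Delta_i\Big|+C\sum_{i=1}^nq^{n-i}|\eta_i|,\qquad\|\eta_i\|_2\le ab+\tfrac12a^2L^2e^{aL}R .
\]
By (\ref{var}) and $(\dagger)$, $DF_{n,i}$ is Lipschitz with constant $C^3Hq^{n-i}/\beta$. Taylor's formula then gives $\|\E[\Delta_i\mid\F_{i-1}]\|_2\le C^3Hq^{n-i}a^2\sigma_4^2/(2\beta)$. The variables $\Delta_i-\E[\Delta_i\mid\F_{i-1}]$ are orthogonal, with $L^2$ norms at most $Cq^{n-i}a\sigma_2$. Sum these bounds, using $a/(1-q)\le1/\beta+a$ and $a/(1-q^2)\le1/(2\beta)+a$.
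\end{proof}

\noindent\textbf{Remark}: 1. Suppose that $\E[e^{\delta|M_{n+1}|}\mid\F_n]\le C_M$, as in the concentration inequality used in \cite{KBS}, and put $\sigma=(1+\ln C_M)/\delta$. Then (A3) holds with $\delta|\xi|-\ln C_M$ a standard exponential variable. Bernstein's inequality gives $\ell_p\le K\sigma(\sqrt{ap/\beta}+ap)$, and $\Lambda(S)\le Ka\sigma^2/S^2$. Let $w_0=0$ and $\omega(r)=Hr$. By (\ref{upper}) and Markov's inequality, for each $n$ and each $p\ge1$, with probability at least $1-e^{-p}$,
\[
|w_n|\le KC^3\Big[\frac b\beta+\sigma\sqrt{\frac{ap}\beta}+\sigma ap+\frac1\beta\min\big\{H^{1/3}(a\sigma^2)^{2/3},\sigma\sqrt{aL}\big\}\Big].
\]

2. For Gaussian $\xi$ of variance $\sigma^2$, $\Lambda(S)$ is of order $a\sigma^2/S^2$ when $S\ge a\sigma$. So (\ref{new}) is already attained with Gaussian noise. Within the range (\ref{step}), the worst case contribution of the noise has order
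\[
\begin{cases}
\sigma\sqrt{a/\beta}&\text{if }H^2a\sigma^2\le\beta^3,\\
H^{1/3}(a\sigma^2)^{2/3}/\beta&\text{if }\beta^3\le H^2a\sigma^2\le L^3,\\
\sigma\sqrt{aL}/\beta&\text{if }L^3\le H^2a\sigma^2.
\end{cases}
\]
For $C=1$, the field $-f(t,\cdot)$ is strongly monotone, and the usual expansion of $|w_{n+1}|^2$ gives the first order throughout. The lower constant in (\ref{both}) must therefore vanish at $C=1$.

3. If $\varepsilon^*=0$ and the target moves by $\Delta$ per iteration, then $\nu=\Delta/a$. Provided the minimizing stepsize obeys (\ref{step}), the minimum of (\ref{new}) over $a$ has order
\[
\frac1\beta\Big[(\beta\sigma^2\Delta)^{1/3}+\min\big\{(H\sigma^4\Delta^2)^{1/5},(L\sigma^2\Delta)^{1/3}\big\}\Big].
\]
The first term is the strongly convex rate \cite{CDH}. The second can exceed it by a factor $(L/\beta)^{1/3}$.

\section{Conclusion and Future Work}

Under $(\dagger)$ with a fixed $C>1$, the worst case $L^p$ tracking error of (\ref{alg}) has the order of a sum of three terms: the deterministic error $(\varepsilon^*+\nu)/\beta$, the fluctuation $\ell_p$ of a scalar linear filter, and the noise-induced error $\cR/\beta$. Only the second depends on $p$, only the third depends on the non-linearity, and none depends on the dimension.

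The optimal dependence on $C$ remains open, both as $C\downarrow1$ and as $C\to\infty$. It would also be useful to find the analogue of $\cR$ for Markov noise, and for noise whose size grows with the state.

\section*{Appendix: Inequalities for sums of random variables}

Below, all variables are real, and the $\mathsf s_i$ are independent uniform signs, independent of everything else. For the first three statements see \cite[Chapters 4 and 6]{LT}.
\begin{enumerate}
\item \emph{Contraction principle.} Let the $Z_i$ be independent and symmetric, let the $c_i$ be Borel functions with $|c_i|\le1$, and let $\varphi\ge0$ be even and convex. Then $\E\varphi(\sum c_i(|Z_i|)Z_i)\le\E\varphi(\sum Z_i)$.
\item \emph{Symmetrization.} For independent integrable $Z_i$ and $p\ge1$, $\|\sum(Z_i-\E Z_i)\|_p\le2\|\sum\mathsf s_iZ_i\|_p$.
\item \emph{Khintchine's inequality.} For constants $c_i$, $\E|\sum c_i\mathsf s_i|\ge(\sum c_i^2/3)^{1/2}$.
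\item \emph{Von Bahr--Esseen inequality} \cite{vBE}. For martingale differences $Z_i$ and $1\le p\le2$, $\E|\sum Z_i|^p\le2\sum\E|Z_i|^p$.
\item \emph{Bernstein's inequality} \cite[Section 2.8]{Ver}, in moment form. Let the $Z_i$ be independent and centered, with $\|Z_i\|_k\le k\sigma$ for all $k\ge1$. Then, for constants $c_i$ and $p\ge1$,
\[
\Big\|\sum c_iZ_i\Big\|_p\le K\sigma\Big[\Big(p\sum c_i^2\Big)^{1/2}+p\max_i|c_i|\Big].
\]
\end{enumerate}

\begin{thebibliography}{99}
\bibitem{AMZ} S. Agrawal, S. T. Maguluri and M. Zubeldia, Concentration of general stochastic approximation under heavy-tailed Markovian noise, arXiv:2605.20999.
\bibitem{Alekseev} V. M. Alekseev, An estimate for the perturbations of the solutions of ordinary differential equations (in Russian), \emph{Vestnik Moskov. Univ. Ser. I Mat. Meh.} (1961).
\bibitem{AG} S. Allmeier and N. Gast, Computing the bias of constant-step stochastic approximation with Markovian noise, arXiv:2405.14285.
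\bibitem{vBE} B. von Bahr and C.-G. Esseen, Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$, \emph{Ann. Math. Statist.} 36 (1965).
\bibitem{BC} M. Bravo and R. Cominetti, Stochastic fixed-point iterations for nonexpansive maps: convergence and error bounds, \emph{SIAM J. Control Optim.} 62 (2024).
\bibitem{Chandak} S. Chandak, Concentration and mean-square bounds for contractive stochastic approximation: a unified elementary approach, arXiv:2607.17595.
\bibitem{CYOB} S. Chandak, A. K. Yadav, A. \"Ozg\"ur and N. Bambos, Heavy-tailed and long-range dependent noise in stochastic approximation: a finite-time analysis, arXiv:2603.19648.
\bibitem{CM} Z. Chen and S. T. Maguluri, Non-asymptotic convergence of stochastic iterative algorithms: a Lyapunov framework, arXiv:2605.31309.
\bibitem{CDH} J. Cutler, D. Drusvyatskiy and Z. Harchaoui, Stochastic optimization under distributional drift, \emph{J. Mach. Learn. Res.} 24 (2023).
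\bibitem{DDB} A. Dieuleveut, A. Durmus and F. Bach, Bridging the gap between constant step size stochastic gradient descent and Markov chains, \emph{Ann. Statist.} 48 (2020).
\bibitem{GYM} M. Glasgow, H. Yuan and T. Ma, Sharp bounds for federated averaging (local SGD) and continuous perspective, arXiv:2111.03741.
\bibitem{HHJM} A. Hudde, M. Hutzenthaler, A. Jentzen and S. Mazzonetto, On the It\^o--Alekseev--Gr\"obner formula for stochastic differential equations, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 60 (2024).
\bibitem{JN} F. John and L. Nirenberg, On functions of bounded mean oscillation, \emph{Comm. Pure Appl. Math.} 14 (1961).
\bibitem{Kho} S. Khodadadian, Stochastic tracking of drifting affine fixed points, arXiv:2610.25699.
\bibitem{Klass} M. J. Klass, Precision bounds for the relative error in the approximation of $E|S_n|$ and extensions, \emph{Ann. Probab.} 8 (1980).
\bibitem{KBS} B. Kumar, V. Borkar and A. Shetty, Non-asymptotic error bounds for constant stepsize stochastic approximation for tracking mobile agents, \emph{Math. Control Signals Systems} 31 (2019); arXiv:1802.07759.
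\bibitem{Latala} R. Lata{\l}a, Estimation of moments of sums of independent real random variables, \emph{Ann. Probab.} 25 (1997).
\bibitem{LT} M. Ledoux and M. Talagrand, \emph{Probability in Banach Spaces}, Springer, 1991.
\bibitem{Li} G. Li, C. Cai, Y. Chen, Y. Wei and Y. Chi, Is Q-learning minimax optimal? A tight sample complexity analysis, \emph{Oper. Res.} 72 (2024).
\bibitem{NM} H. H. Nguyen and S. T. Maguluri, Stochastic approximation for nonlinear discrete stochastic control: finite-sample bounds, arXiv:2304.11854.
\bibitem{PS} Q.-C. Pham and J.-J. Slotine, Stochastic contraction in Riemannian metrics, arXiv:1304.0340.
\bibitem{RM} H. Robbins and S. Monro, A stochastic approximation method, \emph{Ann. Math. Statist.} 22 (1951).
\bibitem{Solo} V. Solo, On the stability of slowly time-varying linear systems, \emph{Math. Control Signals Systems} 7 (1994).
\bibitem{TB} G. Thoppe and V. Borkar, A concentration bound for stochastic approximation via Alekseev's formula, \emph{Stochastic Systems} 9 (2019).
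\bibitem{Ver} R. Vershynin, \emph{High-Dimensional Probability}, Cambridge University Press, 2018.
\bibitem{Vid} M. Vidyasagar, Convergence of stochastic approximation via martingale and converse Lyapunov methods, arXiv:2205.01303.
\bibitem{ZHCX} Y. Zhang, D. Huo, Y. Chen and Q. Xie, Prelimit coupling and steady-state convergence of constant-stepsize nonsmooth contractive SA, arXiv:2404.06023.
\bibitem{ZX} Y. Zhang and Q. Xie, Steady-state convergence of stochastic approximation, arXiv:2609.14922.
\bibitem{Zhu} J. Zhu, Error bounds and applications for stochastic approximation with non-decaying gain, arXiv:2003.07357.
\end{thebibliography}
\end{document}
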